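# Hybrid Criteria and the Agreement of Ex Ante and Ex Post Evaluations without Strict Monotonicity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when a collective decision under uncertainty receives the same value ex ante and ex post. For continuous, strictly increasing evaluations this is known to force additivity. We keep continuity and replace strict monotonicity by weak monotonicity and *responsiveness*: raising one individual's utility in one state from worst to best must change the value, unless that value is extreme. The solutions are then exactly the hybrid criteria, which combine utilities by a t-conorm below one threshold, by a t-norm above another, and by a sum in between. Under unanimity and a state-independent welfare function, all individuals use the same probability in the additive layer. The proof extends Gorman's theorem on overlapping separable sets to responsive events. It also solves the generalized associativity equation for continuous nondecreasing functions whose three variables matter at every level.

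**Keywords:** decision under uncertainty, possibility theory, separability, consistent aggregation, triangular norms.

## 1. Introduction

In a collective decision under uncertainty, an act gives a utility $x_{ij}$ to individual $i$ in state $j$. This matrix can be evaluated along two trees:

* *Ex ante*: each individual evaluates his or her own row, and the results are aggregated.
* *Ex post*: each column is aggregated, and the resulting social act is evaluated.

Agreement between the two is a form of tree reduction. It reads

$$W(x)=M\big(U_1(x_{1\cdot}),\dots,U_m(x_{m\cdot})\big)=V\big(M_1(x_{\cdot1}),\dots,M_n(x_{\cdot n})\big).\tag{1}$$

For continuous, strictly increasing functions, $W$ must be a transform of a sum. This follows from Gorman's theorem [9], and was proved by functional equations in [2, 13]. Mongin and Pivato [15] use this additivity to obtain Harsanyi's utilitarianism [10] and a common probability.

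Strict monotonicity excludes the criteria of qualitative decision theory. The minimum and the maximum satisfy (1), and commuting Sugeno integrals are described in [3, 5]. Dubois, Pap and Prade [7] constructed criteria lying between the two theories, starting from decomposable measures. The formulas of Dubois, Guillaume and Rico [6] show that these criteria are possibilistic on one side of a utility threshold and additive on the other. They suggest what the general solution of (1) should be.

The closest representation results are those of Fodor and Marichal [8] on symmetric means, and of Segal and Sobel [19] on symmetric preferences that are weakly separable on all sets of coordinates. Both find combinations of minimum, maximum and sum. Other results use neutral elements [18] or range conditions [14], or concern Boolean functions [4]. Mak [11, 12] studied separability and generalized associativity without strictness. We could not consult these two papers, and claim no priority over them for the three-block results.

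This paper shows that hybrid criteria are the only continuous nondecreasing solutions of (1) in which every entry is responsive (Theorem 14). We assume no symmetry, no uncertainty measure, and no separability beyond that of rows and columns. The representation holds at all utility levels.

Section 2 fixes the notation and Section 3 defines hybrid criteria. Section 4, the technical core, derives the hybrid form from two overlapping events that cover all coordinates. Section 5 removes the covering condition for responsive events. Section 6 solves (1).

## 2. Background on Reducible Events

Let $S$ be a finite set of coordinates. Its subsets are called events. A *criterion* is a continuous nondecreasing map $f:[0,1]^S\to[0,1]$ with $f(\mathbf 0)=0$ and $f(\mathbf 1)=1$. Given an event $A$, we write an act as $(x,\omega)$, where $x\in[0,1]^A$ and $\omega$ is the context.

* $A$ is *reducible* if the functions $f(x,\cdot)$ form a chain for the pointwise order.
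* $A$ is *responsive* if $f(\mathbf 0,\omega)=f(\mathbf 1,\omega)$ occurs only when this value is $0$ or $1$.
* $A$ is *pivotal* if for each $t\in(0,1)$ some $\omega$ satisfies $f(\mathbf 0,\omega)<t<f(\mathbf 1,\omega)$.

Reducibility is what backward induction needs: a change of context may turn a strict preference into a tie, but cannot reverse it. Every nonempty event is responsive for the minimum, for the maximum, and for any strictly increasing criterion. Supersets of responsive events are responsive.

We repeatedly use the following fact. A continuous map that factors through a continuous surjection between compact metric spaces factors continuously.

**Lemma 1**

(a) *A responsive event is pivotal.*

(b) *Let $A$ be reducible and let $f$ depend on $A$. Let $g_A$ be the affine rescaling of $x\mapsto\int f(x,\omega)\,d\omega$ onto $[0,1]$. Then $f(x,\omega)=F(g_A(x),\omega)$, where $F$ is continuous, nondecreasing and separating: $F(\gamma,\cdot)\ne F(\gamma',\cdot)$ for $\gamma\ne\gamma'$.*

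(c) *In this situation, an event $E\subseteq A$ is reducible for $f$ if and only if it is reducible for $g_A$. If $E$ is responsive for $f$, it is responsive for $g_A$.*

**Proof** (a) The closed sets $\{\omega:f(\mathbf 1,\omega)\le t\}$ and $\{\omega:f(\mathbf 0,\omega)\ge t\}$ are disjoint, and neither is the whole cube. By connectedness they do not cover it.

(b) The integral is strictly increasing on a chain of continuous functions.

(c) The first claim follows from (b). Suppose that $g_A(\mathbf 0_E,r)=g_A(\mathbf 1_E,r)$. Then $f(\mathbf 0_E,r,\cdot)$ takes values in $\{0,1\}$, so it is constant, and $g_A(\mathbf 0_E,r)\in\{0,1\}$. ∎

We call $g_A$ the *conditional criterion* on $A$. Truncating $f$ to a nondegenerate interval of values and rescaling preserves reducibility and pivotality. The word "dually" refers to the criterion $1-f(\mathbf 1-x)$.

We also need four standard facts.

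* **(F1)** A continuous associative operation on $[0,1]$ with absorbing element $0$ and neutral element $1$ is commutative [16].
* **(F2)** If $\kappa$ is continuous and $\kappa(s_1+\dots+s_m)=\sum_i\kappa_i(s_i)$ on a product of $m\ge2$ nondegenerate intervals, then $\kappa$ and the $\kappa_i$ are affine with the same slope. This is Pexider's equation [1].
* **(F3)** Let $\varphi$ be nondecreasing and $d,d'\in[-\infty,\infty]$. If $s\mapsto\varphi(s+d)$ and $s\mapsto\varphi(s+d')$ are equal and nonconstant on a real interval, then $d=d'\in\mathbb R$. Indeed, an infinite shift gives a constant function, and $d<d'$ makes $\varphi$ constant on each $[s+d,s+d']$.
* **(F4)** Consider real functions on subintervals whose relative interiors cover an interval. If any two differ locally by a constant, then up to additive constants they are restrictions of one function.

## 3. Hybrid Criteria

Partition $S$ into blocks and write an act as $(x_1,\dots,x_l)$ accordingly. A criterion $f$ is *hybrid* on this partition if there are thresholds $0\le\alpha\le\beta\le1$, a continuous t-conorm $\oplus$ and a continuous t-norm $\otimes$ such that

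$$\min(f,\alpha)=\varphi_-\Big(\bigoplus_i a_i(x_i)\Big),\qquad \max(f,\beta)=\varphi_+\Big(\bigotimes_i c_i(x_i)\Big),$$
$$\operatorname{med}(\alpha,f,\beta)=\varphi_0\Big(\sum_i b_i(x_i)\Big).\tag{2}$$

All the maps are continuous and nondecreasing. The $a_i,c_i$ take values in $[0,1]$. The $b_i$ take values in $[-\infty,\infty]$, and $\infty-\infty$ never occurs. We allow $\alpha=\beta$ only when this value is $0$ or $1$. Finally, the layers must be linked by

$$b_i(r)>b_i(\mathbf 0)\Rightarrow a_i(r)=1,\qquad b_i(r)<b_i(\mathbf 1)\Rightarrow c_i(r)=0.\tag{3}$$

**Example 1** For $0<\alpha<1$, Proposition 4 of [6] can be written as

$$ES^{Opt}(x)=\max_i\min(\alpha\pi_i,x_i)+\sum_ip_i(x_i-\alpha)^+.$$

This is (2) with $\beta=1$, $\oplus=\max$, $a_i(r)=\min(\pi_i,r/\alpha)$, $b_i(r)=p_i(r-\alpha)^+$ and $c_i=0$. Condition (3) is exactly the constraint $p_i>0\Rightarrow\pi_i=1$ of that model. Every event of positive probability is responsive.

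**Proposition 2** *If $f$ is hybrid, every pivotal union $A$ of blocks is reducible.*

**Proof** If $\alpha=\beta$, there is only one layer, and the claim follows from associativity and commutativity. Let $\alpha<\beta$. In each context, $f$ is a nondecreasing function of

$$(a,b,c)=\Big(\bigoplus_Aa_i,\ \sum_Ab_i,\ \bigotimes_Ac_i\Big).$$

The sum $b$ is nonconstant because $A$ is pivotal. By (3), $a=1$ unless $b$ is minimal, and $c=0$ unless $b$ is maximal. So these triples form a chain. ∎

## 4. Two Trees with a Common Value

Throughout this section we make the following assumption.

**(∗)** $S$ is partitioned into a single coordinate $X$, an event $Y$, and events $Z_1,\dots,Z_k$ with union $Z$. The events $X\cup Y$, $Y\cup Z$ and all $Y\cup Z_i$ are reducible. The events $X,Y,Z$ are pivotal.

The individual $Z_i$ need not be pivotal, so they may be states of probability zero in Example 1. Let $g,h,h_i$ be the conditional criteria on $X\cup Y$, $Y\cup Z$ and $Y\cup Z_i$. Then

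$$f(x,y,z)=F(g(x,y),z)=G(x,h(y,z)).\tag{4}$$

Let $\Lambda(\gamma)$ be the open interval $\big(F(\gamma,\mathbf 0),F(\gamma,\mathbf 1)\big)$. A scalar used in place of a vector denotes a constant vector.

### 4.1. Transferring Comparisons between Contexts

**Lemma 3** *Suppose that $f(x,y_1,z_1)<s\le t<f(x',y_1,z_1)$. If $f(x,y,\mathbf 0)<s$ and $f(x',y,\mathbf 1)>t$, then some $z$ satisfies $f(x,y,z)<s\le t<f(x',y,z)$.*

**Proof** Put $\eta=h(y_1,z_1)$. Take $z=\mathbf 0$ if $\eta\le h(y,\mathbf 0)$, and $z=\mathbf 1$ if $\eta\ge h(y,\mathbf 1)$. Otherwise solve $h(y,z)=\eta$. ∎

Call $z$ a *growth point* of a nondecreasing function $\ell$ if $\ell(z-\varepsilon)<\ell(z)<\ell(z+\varepsilon)$ for all small $\varepsilon>0$. A nonconstant continuous nondecreasing function on an interval has an interior growth point, since only countably many values are taken more than once.

**Lemma 4** *Let $p,q$ be continuous and nondecreasing on $[0,1]^2$. Suppose that all the functions $p(x,\cdot),q(x,\cdot)$ together form a chain, and so do all the functions $p(\cdot,z),q(\cdot,z)$. If $p(x_0,\cdot)=q(x_0,\cdot)$ and $p(x_0,0)<t<p(x_0,1)$, then $p<t<q$ holds at no point.*

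**Proof** Consider the closed sets
$$X^\circ=\{x:p(x,\cdot)=q(x,\cdot)\},\qquad Z^\circ=\{z:p(\cdot,z)=q(\cdot,z)\}.$$
If $x\in X^\circ$, every growth point $z$ of $p(x,\cdot)$ lies in $Z^\circ$. Indeed, $p(x,z+\varepsilon)>q(x,z)$ implies $p(\cdot,z+\varepsilon)\ge q(\cdot,z)$. Let $\varepsilon\to0$, and then exchange $p$ and $q$. The same holds with the roles of $x$ and $z$ exchanged.

Suppose that $p(x^*,z^*)<t<q(x^*,z^*)$, with $x_0<x^*$. The case $x_0>x^*$ is dual. Let $x_1=\max(X^\circ\cap[0,x^*])$. Then $p(x_1,z^*)<t<p(x_1,1)$, so $Z^\circ$ meets $[z^*,1]$. Let $z_1$ be its least point there.

The function $p(x_1,\cdot)$ has no growth point in $(z^*,z_1)$. Hence
$$p(x_1,z_1)<t<q(x^*,z_1)=p(x^*,z_1).$$
So $X^\circ$ meets $(x_1,x^*)$, contradicting the choice of $x_1$. ∎

**Lemma 5**

(a) *If $g(x,y)=g(x',y)=\gamma$ and $t\in\Lambda(\gamma)$, then $f(x,\cdot,\cdot)<t<f(x',\cdot,\cdot)$ holds at no point.*

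(b) *If $g(x,y)=g(x,y')=\gamma$ and $t\in\Lambda(\gamma)$, then $f(\cdot,y,\cdot)<t<f(\cdot,y',\cdot)$ holds at no point.*

(c) *For $\gamma,\eta\in(0,1)$, the functions $F(\gamma,\cdot)$ and $G(\cdot,\eta)$ are nonconstant.*

(d) *$X$ and $Y$ are responsive for $g$, and $Y$ is responsive for $h$ and each $h_i$.*

**Proof** Part (a) follows from Lemma 3. For (b), apply Lemma 4 to $f(\cdot,y,\cdot)$ and $f(\cdot,y',\cdot)$, with $z$ on a monotone path from $\mathbf 0$ to $\mathbf 1$ through the point in question.

(c) Suppose that $F(\gamma,\cdot)\equiv t$. Since $F$ is separating, $0<t<1$. Each $F(\gamma',\cdot)$ is then everywhere at most $t$ or everywhere at least $t$, so $Z$ is not pivotal. The argument for $G$ is the same.

(d) For $g$, combine (a), (b), (c) with the pivotality of $X$ and $Y$. Next suppose that $h(\mathbf 0,z)=h(\mathbf 1,z)\in(0,1)$. By (c), the function $f(\cdot,\mathbf 0,z)=f(\cdot,\mathbf 1,z)$ has a growth point $x$. Then $0<g(x,\mathbf 0)<1$, and $g(x+\varepsilon,\mathbf 0)>g(x,\mathbf 1)$ for small $\varepsilon>0$. So $g(x,\mathbf 0)=g(x,\mathbf 1)$, which was just excluded. Finally, $h_i$ is a conditional criterion of $h$, so Lemma 1(c) applies. ∎

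### 4.2. The Thresholds and the Outer Layers

Call $\gamma\in(0,1)$

* an *upper cut* if $g(x_0,1)=g(x_0,y_0)=g(1,y_0)=\gamma$ for some scalars $x_0,y_0$;
* a *lower cut* if $g(x_0,0)=g(x_0,y_0)=g(0,y_0)=\gamma$ for some scalars $x_0,y_0$.

Let $\gamma^+$ be the infimum of the upper cuts, or $1$ if there are none. Let $\gamma^-$ be the supremum of the lower cuts, or $0$ if there are none. Put
$$\alpha=F(\gamma^-,\mathbf 0),\qquad\beta=F(\gamma^+,\mathbf 1).$$

**Lemma 6** *The values $f(0,\mathbf 1,\mathbf 1)$, $f(1,\mathbf 0,\mathbf 1)$ and $f(1,\mathbf 1,\mathbf 0)$ are at most $\beta$, and dually for $\alpha$. Either $\alpha=\beta\in\{0,1\}$, or $\alpha<\beta$, $\gamma^-<\gamma^+$ and*

$$\operatorname{med}\big(\alpha,F(\gamma,z),\beta\big)=F\big(\operatorname{med}(\gamma^-,\gamma,\gamma^+),z\big).\tag{5}$$

**Proof** Let $\gamma$ be an upper cut. We claim that

$$F(\gamma,z)=\min\big(F(1,z),F(\gamma,\mathbf 1)\big).\tag{6}$$

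Otherwise choose $t$ strictly between the two sides. Then $t\in\Lambda(\gamma)$ and $f(x_0,1,z)<t<f(1,1,z)$. This contradicts Lemma 5(a), because $g(x_0,y_0)=g(1,y_0)$.

By (6) and Lemma 5(c), $F(1,\mathbf 0)\le F(\gamma,\mathbf 1)$. Also $g(0,1)\le\gamma$ and $g(1,0)\le\gamma$. These relations and (6) hold trivially for $\gamma=1$, so by continuity they hold for $\gamma^+$. This proves the first assertion. Together with the dual relations, it gives $\gamma^-\le g(1,0)\le\gamma^+$ and

$$F(\gamma^+,z)=\min(F(1,z),\beta),\qquad F(\gamma^-,z)=\max(F(0,z),\alpha).$$

Equation (5) follows by monotonicity. If $\gamma^-<\gamma^+$, then $\alpha<\beta$ because $F$ is separating.

Suppose that $\gamma^-=\gamma^+$. For $\alpha<t<\beta$, the inequality $F(1,z)>t$ would imply $F(0,z)>t$, and $X$ would not be pivotal. So $\alpha=\beta$. By Lemma 5(c), $\gamma^+\in\{0,1\}$, whence $\alpha=\beta\in\{0,1\}$. ∎

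Above $\beta$, each of $X,Y,Z$ has a veto. We treat this case by the classical device of building a semigroup from sections through one point. Lemma 4 replaces cancellation.

**Proposition 7** *If $f(0,\mathbf 1,\mathbf 1)=f(1,\mathbf 0,\mathbf 1)=f(1,\mathbf 1,\mathbf 0)=0$, then*
$$f=\varphi\big(c_X(x)\otimes c_Y(y)\otimes c_1(z_1)\otimes\dots\otimes c_k(z_k)\big)$$
*for a continuous t-norm $\otimes$ and continuous nondecreasing maps. Each $c$ equals $1$ at $\mathbf 1$, and $\varphi(\gamma)>0$ for $\gamma>0$.*

**Proof** The maps $c_X=g(\cdot,\mathbf 1)$, $c_Y=g(1,\cdot)$ and $h(\mathbf 1,\cdot)$ are onto $[0,1]$. Define a continuous nondecreasing pairing on $[0,1]^2$ by $\langle g(x,\mathbf 1),h(\mathbf 1,z)\rangle=f(x,\mathbf 1,z)$. By (4),

$$f(x,y,z)=\langle g(x,y),h(\mathbf 1,z)\rangle=\langle g(x,\mathbf 1),h(y,z)\rangle.\tag{7}$$

The pairing separates points on both sides, and it vanishes when an argument is $0$.

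Call two continuous nondecreasing self-maps $R,L$ of $[0,1]$ *adjoint* if $\langle R\gamma,\eta\rangle=\langle\gamma,L\eta\rangle$ for all $\gamma,\eta$. If $(R,L)$ and $(R',L')$ are adjoint pairs, so is $(RR',L'L)$. By (7) and separation, each $y$ defines an adjoint pair through
$$R_y(g(x,\mathbf 1))=g(x,y),\qquad L_y(h(\mathbf 1,z))=h(y,z).$$

An adjoint pair is determined by $R(1)$. To see this, let $R(1)=R'(1)$, and put $p=\langle R\gamma,\eta\rangle$ and $q=\langle R'\gamma,\eta\rangle$. Their sections are sections of the pairing, so they form chains. We have $p(1,\cdot)=q(1,\cdot)$ and $p(1,0)=0$. Lemma 4 excludes $p<t<q$ and $q<t<p$ for all $t\in(0,p(1,1))$. Hence $p=q$, and the pairs coincide. Symmetrically, a pair is determined by $L(1)$.

Define $\gamma\otimes\delta=R(\gamma)$, where $R(1)=\delta$. Such an $R$ exists because $R_y(1)=c_Y(y)$. Closure under composition makes $\otimes$ associative, and $1$ is neutral. Since $c_X(x)\otimes c_Y(y)=g(x,y)$, the operation is continuous and nondecreasing. By (F1) it is a t-norm.

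As $y$ runs over the scalars, $h_i(y,\mathbf 1)$ runs over $[0,1]$. This number determines $L_y(1)=h(y,\mathbf 1)$, hence also $c_Y(y)$. So $c_Y(y)=\theta_i(h_i(y,\mathbf 1))$ with $\theta_i$ continuous and nondecreasing. Put $c_i=\theta_i(h_i(\mathbf 1,\cdot))$. The following substitutions preserve both $f$ and the $\otimes$-product of the $c$'s:

* replace $(x,y)$ by $(x',\mathbf 1)$ with the same value of $g$;
* replace $(\mathbf 1,z_i)$ by $(y,\mathbf 1)$, with $y$ scalar and the same value of $h_i$.

Alternating them, we reach $z=\mathbf 1$. There the formula holds with $\varphi=F(\cdot,\mathbf 1)$. This function is positive on $(0,1]$ because $F$ is separating. ∎

### 4.3. The Middle Layer

In this subsection we assume that there are no cuts.

Restrict $f$ to scalar $y$, and call a level $t\in(0,1)$ *thin* if $\{f=t\}$ then has empty interior. All but countably many levels are thin. Let $\Gamma_t=\{\gamma:t\in\Lambda(\gamma)\}$, a relatively open subinterval of $[0,1]$. Write $\gamma\prec\gamma'$ if $F(\gamma,z)<t<F(\gamma',z)$ for some $z$.

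**Lemma 8** *If $t$ is thin and $\gamma<\gamma'$ lie in $\Gamma_t$, then $\gamma\prec\gamma'$.*

**Proof** In this proof $y$ is scalar. Write $x\prec x'$ if $f(x,y,z)<t<f(x',y,z)$ for some $y,z$. On either scale, call $\xi\in(0,1)$ *critical* if $\xi-\varepsilon\prec\xi+\varepsilon$ for all small $\varepsilon>0$. The critical points form a closed subset of $(0,1)$.

If $a\prec b$, then $(a,b)$ contains a critical point. To see this, first shrink the interval slightly. The contexts witnessing $a\prec b$ form a nonempty open set. By thinness, some $m$ in the middle third has a value different from $t$ in one of these contexts. So $a\prec m$ or $m\prec b$. Iterating gives nested intervals whose common point is critical.

Suppose the lemma fails. Then $(\gamma,\gamma')$ lies in a maximal interval $J=(\gamma_0,\gamma_1)$ without critical points.

We first show that $J\subseteq\Gamma_t$. Fix $\delta'\in(\gamma,\gamma')$ and suppose that $F(\delta,\mathbf 1)\le t$ for some $\delta\in J$. By thinness there are $\delta''\in(\gamma_0,\delta)$ and $z$ with $F(\delta',z)>t$ and $F(\delta'',z)\ne t$. Then $\delta''\prec\delta'$, which is impossible. Dually, $F(\delta,\mathbf 0)<t$ on $J$.

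Since $X$ is pivotal, $J\ne(0,1)$. By duality we may assume $\gamma_0>0$, so $\gamma_0$ is critical.

If $\xi$ is critical on the $x$-scale, then $g(\xi,\cdot)$ avoids $J$. Otherwise Lemma 3 would give $g(\xi-\varepsilon,y)\prec g(\xi+\varepsilon,y)$ inside $J$. By continuity, either $g(\xi,1)\le\gamma_0$ or $g(\xi,0)\ge\gamma_1$. Put

$$x_0=\sup\big(\{0\}\cup\{\xi\text{ critical}:g(\xi,1)\le\gamma_0\}\big),\qquad y_0=\inf\{y:g(1,y)>\gamma_0\}<1.$$

Let $y>y_0$, and suppose that $g(x_0,y)<\gamma_0$. Choose $x>x_0$ with $g(x,y)\in J$. Since $\gamma_0$ is critical, $x_0\prec x$. So some $\xi\in(x_0,x)$ is critical. It satisfies $g(\xi,0)<\gamma_1$, hence $g(\xi,1)\le\gamma_0$, contradicting the definition of $x_0$. It follows that $g(x_0,y_0)\ge\gamma_0>0$.

Now $g(x_0,1)\le\gamma_0$ if $x_0>0$, and $g(1,y_0)\le\gamma_0$ if $y_0>0$. The numbers $x_0,y_0$ are not both zero. If exactly one is zero, Lemma 5(d) is contradicted. If neither is, $\gamma_0$ is an upper cut. ∎

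A *scale* on an open interval $N\subseteq(0,1)$ is a continuous strictly increasing map $\psi:N\to\mathbb R$ such that

$$\psi(g(x',y))-\psi(g(x,y))=\psi(g(x',y'))-\psi(g(x,y'))\tag{8}$$

whenever the four values of $g$ lie in $N$. Here $y,y'$ are arbitrary vectors. We construct scales by counting just noticeable differences, an idea that goes back to Fechner and Edgeworth (see Ng [17]). The counts are normalized as in the construction of Haar measure.

**Lemma 9** *There is a map $\psi:(0,1)\to\mathbb R$ that is a scale near each point.*

**Proof** *A test rectangle.* Let $N\subseteq(0,1)$ be an open interval containing $\gamma$. By Lemmas 5(d) and 1(a), some scalar $y$ satisfies $g(0,y)<\gamma<g(1,y)$. Choose $x_1,x_2$ with $g(x_1,y)<\gamma<g(x_2,y)$, both values in $N$.

The maximal interval containing $y$ on which $g(x_1,\cdot)$ and $g(x_2,\cdot)$ are both constant is not $[0,1]$, by Lemma 5(d). Enlarge it slightly to $[y_1,y_2]$, and put $Q=[x_1,x_2]\times[y_1,y_2]$. Then $I=g(Q)\subseteq N$, the point $\gamma$ is interior to $I$, and $g$ depends on both variables on $Q$.

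*Counting.* Choose a thin $t\in\Lambda(\gamma)$ and take $N\subseteq\Gamma_t$. For $a\le b$ in $I$, let $N_\nu(a,b)$ be the largest $r$ for which there are $a\le\delta_0<\dots<\delta_r\le b$ and contexts $z^1,\dots,z^r$ with
$$F(\delta_{l-1},z^l)<t-1/\nu,\qquad F(\delta_l,z^l)>t+1/\nu\qquad(1\le l\le r).$$
This number is finite by uniform continuity. For $a<b$ it tends to infinity with $\nu$, by Lemma 8. Concatenating and splitting chains gives, for $a\le b\le c$,

$$0\le N_\nu(a,c)-N_\nu(a,b)-N_\nu(b,c)\le1.\tag{9}$$

For large $\nu$, we have $F(\cdot,\mathbf 0)<t-1/\nu$ and $F(\cdot,\mathbf 1)>t+1/\nu$ on $I$. Let $x\le x'$, and let the four values in (8) lie in $I$. A chain between $g(x,y)$ and $g(x',y)$ lifts to points of $[x,x']$. Lemma 3 transfers each of its steps to $y'$. By symmetry,
$$N_\nu\big(g(x,y),g(x',y)\big)=N_\nu\big(g(x,y'),g(x',y')\big).$$

By Helly's selection theorem, a subsequence of $N_\nu(\min I,\cdot)/N_\nu(\min I,\max I)$ converges pointwise. Its limit $\psi$ is nondecreasing and has endpoint values $0$ and $1$. By (9) it satisfies (8).

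*Regularity.* On $Q$, an equality $g(x,y)=g(x',y)$ for one $y$ holds for all $y$, by Lemmas 8 and 5(a). The same is true with the variables exchanged, by Lemmas 8 and 5(b). So in the coordinates $\xi=g(x,y_1)$ and $\zeta=g(x_1,y)$, the function $g$ becomes a continuous function $\hat g$ on a nondegenerate rectangle, strictly increasing in each variable. By (8), $\psi\circ\hat g=u(\xi)+v(\zeta)$.

A discontinuity of $u$ at $\xi$ would make the monotone function $\psi$ discontinuous at the uncountably many points $\hat g(\xi,\zeta)$. So $u$ is continuous, and likewise $v$. Hence $\psi$ is continuous.

Suppose that $\psi$ is constant on a maximal nondegenerate interval $[a,b]$. This interval is not $I$; by duality, assume $b<\max I$. Take an interior point with $\hat g(\xi,\zeta)=b$. Choose $\zeta'<\zeta$ and then $\xi'>\xi$ so that $\hat g(\xi,\zeta')$ and $\hat g(\xi',\zeta')$ lie in $(a,b)$. Then $u(\xi')=u(\xi)$. So $\psi$ takes the value $\psi(b)$ at $\hat g(\xi',\zeta)>b$, a contradiction. Thus $\psi$ is a scale near $\gamma$.

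*Gluing.* If $\psi,\psi'$ are scales near a point, (F2) on a test rectangle shows that $\psi'\circ\psi^{-1}$ is affine near its image. So two scales agree on the intersection of their domains up to a positive affine map. Successive rescalings join the local scales along $(0,1)$. ∎

The next lemma extends an additive formula to the regions where a criterion equals $0$ or $1$.

**Lemma 10** *Let $e(x,\omega)$ be a criterion, with $x$ scalar. Let $\psi:(0,1)\to\mathbb R$ be continuous and strictly increasing, and let $u:[0,1]\to[-\infty,\infty]$ be continuous and nondecreasing. Suppose that on $\{0<e<1\}$ the difference $\psi(e(x,\omega))-u(x)$ is finite and depends only on $\omega$. Then $e=\chi(u(x)+v(\omega))$ everywhere, with $\chi,v$ continuous and nondecreasing and the sum always defined.*

**Proof** The difference defines $v$ on $\Omega=\{\omega:e(0,\omega)<1,\ e(1,\omega)>0\}$. Locally one value of $x$ can be used, so $v$ is continuous and locally nondecreasing. Since $\Omega$ contains the segment between any two of its comparable points, $v$ is nondecreasing.

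Put $v=\inf_\Omega v$ where $e(1,\omega)=0$, and $v=\sup_\Omega v$ where $e(0,\omega)=1$. This extension is nondecreasing. To check continuity, let $e(1,\omega^*)=0$, let $\omega_1\in\Omega$, and choose $x$ with $0<e(x,\omega_1)<1$. Every $\omega\in\Omega$ near $\omega^*$ has $e(1,\omega)<e(x,\omega_1)$, hence $v(\omega)<v(\omega_1)$. So $v$ is continuous at $\omega^*$. The other boundary is dual.

Let $\chi$ be $\psi^{-1}$, extended by $0$ and $1$. If $e(x,\omega)=0$, move along the segment towards $(1,\mathbf 1)$. Just beyond the last zero of $e$, both $u$ and $v$ are finite and their sum approaches $\psi(0+)$. So neither $u(x)$ nor $v(\omega)$ is $+\infty$, and $\chi(u(x)+v(\omega))=0$. The case $e=1$ is dual. ∎

**Proposition 11** *If there are no cuts, then $f=\varphi_0\big(u(x)+v(y)+\sum_iw_i(z_i)\big)$. All the maps are continuous and nondecreasing, and the extended-real sum is always defined.*

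**Proof** *The criterion $g$.* Fix $x$. If $g(x,y)$ and $g(x,y')$ lie in an interval on which $\psi$ is a scale, then $\psi(g(\cdot,y))$ and $\psi(g(\cdot,y'))$ differ by a constant near $x$. The values of $g(x,\cdot)$ in $(0,1)$ form an interval, so this holds for any $y,y'$ with values in $(0,1)$.

By (F4), these functions define a continuous nondecreasing $u$ on the interval $\{x:g(x,\mathbf 0)<1,\ g(x,\mathbf 1)>0\}$. Extend $u$ to $[0,1]$ by its endpoint limits. Lemma 10 gives $g=\chi(u+v)$. Thus
$$f(x,y,z)=\Phi(u(x)+v(y),z).$$
The maps $u,v$ are nonconstant, and we may now take $y$ scalar. Let $D$ be the interior of the finite range of $u$.

*The criteria $h_i$.* Write $z=(r,\omega)$, where $r=z_i$. For $\eta=h_i(y,r)$ and $s\in D$, put
$$K_\eta(s,\omega)=\Phi(s+v(y),r,\omega).$$
This function depends on $(y,r)$ only through $\eta$. If $0<\eta<1$, then $0<h(y,r,\omega)<1$ for some $\omega$, by connectedness. For this $\omega$, the function $K_\eta(\cdot,\omega)$ is nonconstant by Lemma 5(c).

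By (F3), the formula $\kappa_r(h_i(y,r))=v(y)$ therefore defines a real function on $H_r=h_i([0,1],r)\cap(0,1)$. It is continuous and strictly increasing. The interiors of the intervals $H_r$ cover $(0,1)$, by Lemmas 5(d) and 1(a).

Let $\eta,\eta'\in H_r\cap H_{r'}$, and put $d=\kappa_r(\eta')-\kappa_r(\eta)$ and $d'=\kappa_{r'}(\eta')-\kappa_{r'}(\eta)$. Fix $\omega$ and a compact interval in $D$ on which $K_\eta(\cdot,\omega)$ is nonconstant. For $\eta'$ close to $\eta$,
$$K_\eta(s+d,\omega)=K_{\eta'}(s,\omega)=K_\eta(s+d',\omega)$$
on that interval, and this function of $s$ is nonconstant. So $d=d'$ by (F3). Now (F4) and Lemma 10 give $h_i=\chi_i(v+w_i)$.

*The criterion $f$.* It follows that $f$ is a continuous nondecreasing function of the numbers $u,v,w_1,\dots,w_k$, which range over a box. Constant $w_i$ are finite and can be dropped. The value of $f$ is unchanged when an amount is transferred between $v$ and another coordinate.

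On the interior of the box, $f$ is therefore locally a function of the sum. The slices of constant sum are convex, so $f=\varphi_0(u+v+\sum_iw_i)$ throughout the interior, with $\varphi_0$ continuous and nondecreasing.

Suppose that one coordinate could be $+\infty$ and another $-\infty$. Such a point could be approached from the interior with any prescribed real sum, and continuity would make $\varphi_0$ constant. So the sum is always defined, and the formula extends by continuity. ∎

### 4.4. Assembling the Layers

**Theorem 12** *Under assumption (∗), $f$ is hybrid on the partition $X,Y,Z_1,\dots,Z_k$.*

**Proof** Take $\alpha,\beta$ as in Lemma 6. If $\beta<1$, apply Proposition 7 to $\max(f,\beta)$, rescaled. If $\beta=1$, take all $c$'s equal to $0$. Treat $\min(f,\alpha)$ dually. If $\alpha=\beta$, take all $b$'s equal to $0$, and the proof is complete.

Otherwise put $f^0=\operatorname{med}(\alpha,f,\beta)$. By (5), its conditional criterion on $X\cup Y$ is $\operatorname{med}(\gamma^-,g,\gamma^+)$, up to an increasing homeomorphism. So $f^0$ has no cuts, and Proposition 11 applies to it after rescaling. This proves (2).

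It remains to prove (3). By duality we consider only its second implication, and we may assume $\beta<1$, so that $0<\gamma^+<1$. A block value with $c>0$, completed by $\mathbf 1$ elsewhere, gives $f>\beta$. It therefore suffices to show that $f(x,y,z)>\beta$ forces $u(x)$, $v(y)$ and every $w_i(z_i)$ to be maximal.

In this case $g(x,y)>\gamma^+$. By (5),
$$f^0(x,y,\cdot)=F(\gamma^+,\cdot)=f^0(1,\mathbf 1,\cdot),$$
and this function is nonconstant by Lemma 5(c). By (F3), $u(x)+v(y)=u(1)+v(\mathbf 1)\in\mathbb R$. So $u(x)$ and $v(y)$ are maximal.

Next, $f(1,y,z)>\beta\ge f(1,\mathbf 0,\mathbf 1)$, so $h(y,z)=h(y',\mathbf 1)$ for some $y'$. By what was just shown, $v(y')$ is maximal. Hence
$$f^0(\cdot,y,z)=f^0(\cdot,\mathbf 1,\mathbf 1)\quad\text{whenever }f(1,y,z)>\beta.$$
Since $X$ is pivotal, one such pair has $f(0,y,z)<\beta$. So this common function of $x$ is nonconstant. By (F3), $v(y)+\sum_iw_i(z_i)$ is finite and maximal, and so is each term. ∎

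For three scalar variables, Theorem 12 and Proposition 2 describe all criteria that satisfy the generalized associativity equation (4) and have three pivotal variables. There is also a local version. If each variable can move $f$ strictly across one level $t$, it can do so for all nearby levels. The truncation of $f$ to a small interval around $t$ is then hybrid after rescaling.

If $f$ is strictly increasing, there are no cuts, and we recover the additive solution.

## 5. Overlapping Reducible Events

We now allow coordinates outside both events.

**Theorem 13** *Let $A,B$ be reducible for a criterion $f$. Suppose that $X=A\setminus B$, $Y=A\cap B$ and $Z=B\setminus A$ are nonempty and responsive. Then every union of $X,Y,Z$ is reducible, and $g_{A\cup B}$ is hybrid on the partition $X,Y,Z$.*

**Proof** *The union is reducible.* Let $g=g_A$ and $h=g_B$. Call two triples $(x,y,z)$ equivalent if they give the same value of $f$ in every context. Every triple is equivalent to a scalar one. Indeed, we can replace $(x,y)$ by a constant vector with the same $g$, and then $(y,z)$ by a constant vector with the same $h$.

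Let $P=(x,y,z)$ and $P'=(x',y',z')$ be scalar triples with $z\ge z'$. We show that $f(P,\cdot)$ and $f(P',\cdot)$ are comparable. The scalar triples equivalent to $P$ with third coordinate at least $z'$ form a compact set. Replace $P$ by one of them with least $z$ and, subject to this, least $y$.

If $z=z'$, comparability follows from the reducibility of $A$. Otherwise $h(y,z)=h(1,z)$, since else we could lower $z$ and compensate by raising $y$. There are two cases.

* If $y=0$, responsiveness of $Y$ shows that $f(P,\cdot)$ is identically $0$ or identically $1$.
* If $y>0$, then $g(x,y)=g(1,y)$, since else we could lower $y$ and compensate by raising $x$. So $P$ is equivalent to $(1,y,z)$, hence to $(1,1,z)$, which dominates $P'$.

Thus $A\cup B$ is reducible. By Lemma 1(c), we may replace $f$ by $g_{A\cup B}$ and assume $A\cup B=S$.

*The representation.* Restrict $x$ to constant vectors. The three blocks remain responsive, hence pivotal, so Theorem 12 applies with $k=1$. By Proposition 2, $Z$ is reducible for the restricted criterion. The restriction realizes every value of $g$, so $Z$ is reducible for $f$. Symmetrically, $X$ is reducible.

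Now replace the block $x$ by the single variable $g_X(x)$ and apply Theorem 12 again. This shows that $f$ is hybrid. Proposition 2 gives the remaining unions. ∎

## 6. Ex Ante and Ex Post Evaluations

Let $S$ be the set of entries of an $m\times n$ matrix, with $m,n\ge2$.

**Theorem 14** *Let $W$ be a criterion for which every entry is responsive. Then (1) holds for some continuous nondecreasing $M,U_i,V,M_j$ if and only if $W$ is hybrid on the partition into entries.*

**Proof** If $W$ is hybrid, its rows and columns are reducible by Lemma 1(a) and Proposition 2. Applying Lemma 1(b) to each row, and then to each column, gives (1).

Conversely, (1) makes rows and columns reducible. All nonempty events are responsive. By Theorem 13, the union and the symmetric difference of two reducible events are reducible whenever the events intersect and neither contains the other.

Fix an entry $e$. The symmetric difference of its row and its column is reducible. Adjoining the other rows one at a time shows that $S\setminus\{e\}$ is reducible. For $e\ne e'$, the symmetric difference of $S\setminus\{e\}$ and $S\setminus\{e'\}$ is $\{e,e'\}$. So every pair of entries is reducible.

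Theorem 12 now applies with $X=\{e\}$, $Y=\{e'\}$, and the other entries as the $Z_i$. ∎

**Example 2** Let $0\le\alpha<\beta\le1$. For a positive probability vector $q$, put
$$E_q(x)=\min\big(\alpha,\max_lx_l\big)+\sum_lq_l\big(\operatorname{med}(\alpha,x_l,\beta)-\alpha\big)+\big(\min_lx_l-\beta\big)^+.$$
This criterion is maximax below $\alpha$, an expectation between $\alpha$ and $\beta$, and maximin above $\beta$. It commutes with truncation to each layer. So $U_i=V=E_p$ and $M_j=M=E_w$ solve (1), with $W=E_q$ and $q_{ij}=w_ip_j$. Every entry is responsive. For $\beta=1$ this is the optimistic criterion of [6] with full support, and for $\alpha=0$ it is the pessimistic one.

**Example 3** Some sensitivity assumption is needed. For $m=n=3$, the criterion $W=\operatorname{med}(x_{11},x_{22},x_{33})$ satisfies (1). The first two diagonal entries form a pivotal event. It is not reducible, as comparing $(1,0)$ with $(\frac12,\frac12)$ shows. By Proposition 2, $W$ is not hybrid.

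Theorem 14 allows state-dependent utilities. Under the usual invariance assumptions, a probability appears. Call a function *unanimous* if it maps each constant vector $(t,\dots,t)$ to $t$.

**Corollary 15** *Let (1) hold as in Theorem 14. Suppose that $M_j=M$ for all $j$, and that $M,V$ and all $U_i$ are unanimous. If $\alpha<\beta$, there are a positive probability vector $p$ and nonconstant continuous nondecreasing maps $u_i:[0,1]\to[-\infty,\infty]$ such that*

$$u(W(x))=\sum_jp_j\sum_iu_i(x_{ij}),\qquad u_i(U_i(x_{i\cdot}))=\sum_jp_j\,u_i(x_{ij}).$$

*Here $u=\sum_iu_i$ is strictly increasing on $[\alpha,\beta]$ and constant on $[0,\alpha]$ and on $[\beta,1]$.*

**Proof** A constant matrix $t$ has value $t$. If $t>\beta$, every $c_{ij}(t)$ is positive, so every $b_{ij}(t)$ is maximal by (3). With the dual argument, each $b_{ij}$ is constant on $[0,\alpha]$ and on $[\beta,1]$. Each is nonconstant overall, by pivotality.

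Put $u_i=\sum_jb_{ij}$. By (2), $\varphi_0(u(t))=t$ on $[\alpha,\beta]$. Hence $u$ is strictly increasing there, and
$$u(W(x))=\sum_{i,j}b_{ij}(x_{ij})\quad\text{for all }x.$$

Let all columns equal $r\in(\alpha,\beta)^m$. All terms are then finite, and $u(M(r))=\sum_iu_i(r_i)$. Replacing column $j$ by the constant $M(r)$ leaves $W$ unchanged. So, with $\kappa_j=\sum_ib_{ij}\circ\varphi_0$,
$$\kappa_j\Big(\sum_iu_i(r_i)\Big)=\sum_ib_{ij}(r_i).$$
By (F2), $b_{ij}=p_ju_i+d_{ij}$ on $(\alpha,\beta)$ for constants $p_j,d_{ij}$. Each $p_j$ is positive because $b_{ij}$ is nonconstant, and the identity extends to $[0,1]$. Summing over $j$ gives $\sum_jp_j=1$ and $\sum_jd_{ij}=0$. This proves the first formula.

For the second, keep the other rows constant in $(\alpha,\beta)$, replace row $i$ by the constant $U_i(x_{i\cdot})$, and cancel the finite terms. ∎

## 7. Conclusion

Among continuous nondecreasing evaluations with responsive entries, agreement between the ex ante and ex post trees characterizes hybrid criteria. The thresholds, the triangular norms and the link (3) between the layers are all consequences of this agreement. In the model of [6, 7], that link is the requirement that probable states be fully possible. With unanimity and a state-independent welfare function, utilitarian aggregation and a common probability persist between the thresholds.

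Two questions remain open. One is whether pivotality can replace responsiveness in Theorem 14, as it does in Theorem 12. The other is how to describe the solutions of (1) when some entries matter only at certain levels. Such entries are allowed in Theorem 12 but not in Theorem 14.

## References

[1] J. Aczél. *Lectures on Functional Equations and Their Applications*. Academic Press, 1966.

[2] J. Aczél and Gy. Maksa. Solution of the rectangular m×n generalized bisymmetry equation and of the problem of consistent aggregation. *J. Math. Anal. Appl.*, 203, 1996.

[3] M. Behrisch, M. Couceiro, K. Kearnes, E. Lehtonen and Á. Szendrei. Commuting polynomial operations of distributive lattices. *Order*, 29, 2012.

[4] Z. W. Birnbaum and J. D. Esary. Modules of coherent binary systems. *J. SIAM*, 13, 1965.

[5] D. Dubois, H. Fargier and A. Rico. Commuting double Sugeno integrals. *Int. J. Uncertainty, Fuzziness and Knowledge-Based Systems*, 27, 2019.

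[6] D. Dubois, R. Guillaume and A. Rico. Eliciting hybrid probability-possibility functions and their decision evaluation models. *ISIPTA*, PMLR 215:200–209, 2023.

[7] D. Dubois, E. Pap and H. Prade. Hybrid probabilistic-possibilistic mixtures and utility functions. In *Preferences and Decisions under Incomplete Knowledge*. Physica-Verlag, 2000.

[8] J. Fodor and J.-L. Marichal. On nonstrict means. *Aequationes Math.*, 54, 1997.

[9] W. M. Gorman. The structure of utility functions. *Review of Economic Studies*, 35, 1968.

[10] J. C. Harsanyi. Cardinal welfare, individualistic ethics, and interpersonal comparisons of utility. *J. Political Economy*, 63, 1955.

[11] K.-T. Mak. On separability: functional structure. *J. Economic Theory*, 40, 1986.

[12] K.-T. Mak. Coherent continuous systems and the generalized functional equation of associativity. *Mathematics of Operations Research*, 12, 1987.

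[13] Gy. Maksa. Solution of generalized bisymmetry type equations without surjectivity assumptions. *Aequationes Math.*, 57, 1999.

[14] J.-L. Marichal and B. Teheux. On the generalized associativity equation. arXiv:1607.08435, 2016.

[15] P. Mongin and M. Pivato. Ranking multidimensional alternatives and uncertain prospects. *J. Economic Theory*, 157, 2015.

[16] P. S. Mostert and A. L. Shields. On the structure of semigroups on a compact manifold with boundary. *Annals of Mathematics*, 65, 1957.

[17] Y.-K. Ng. Bentham or Bergson? Finite sensibility, utility functions and social welfare functions. *Review of Economic Studies*, 42, 1975.

[18] S. Saminger-Platz, R. Mesiar and D. Dubois. Aggregation operators and commuting. *IEEE Trans. Fuzzy Systems*, 15, 2007.

[19] U. Segal and J. Sobel. Min, max, and sum. *J. Economic Theory*, 106:126–150, 2002.
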